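# A short proof of the weak convergence of non-degenerate M-processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Chebana's central limit theorem for smooth, uniformly consistent M-estimators indexed by a class $\mathcal F$ of criterion functions. After one Taylor expansion, a change of metric finishes the proof, with no preliminary rate of convergence and no random denominator. Under the original hypotheses, convergence holds in the supremum norm on every subclass whose mean slopes are bounded away from zero. This covers all finite-dimensional distributions, and all of $\mathcal F$ when the slope condition is uniform. A counterexample shows that the restriction cannot be removed.

**Résumé**

**Une preuve courte de la convergence faible des M-processus non dégénérés.** Un développement de Taylor et un changement de distance donnent le théorème central limite de Chebana. Sous les hypothèses d'origine, la convergence a lieu en norme uniforme sur toute sous-classe dont les pentes moyennes restent éloignées de zéro. Un contre-exemple montre que cette restriction ne peut être supprimée.

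## Version française abrégée

Soient $Y_n$ le M-processus normalisé et $Z_n$ son approximation linéaire. Sous les hypothèses du Théorème 2.2, la formule de Taylor donne $\|Y_n-Z_n\|\le o_P(1)\|Y_n\|$. Envoyons l'espace sur sa boule unité ouverte par $y\mapsto y/(1+\|y\|)$. Les images des deux processus sont alors à distance $o_P(1)$. Cette application étant un homéomorphisme, $Y_n$ a la même limite en loi que $Z_n$.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with common law $P$, and write $Pf=\int f\,\mathrm dP$ and $\mathbb P_nf=n^{-1}\sum_{i\le n}f(X_i)$. Consider a class $\mathcal F$ of real functions $\psi(x,\theta)$, measurable in $x$, where $\theta\in\Theta\subseteq\mathbb R$. To each $\psi$ we attach an estimator $\hat\theta_{n,\psi}$ satisfying

$$\mathbb P_n\psi(\cdot,\hat\theta_{n,\psi})=0. \tag{1}$$

Chebana [1] calls the family $\{\hat\theta_{n,\psi};\ \psi\in\mathcal F\}$ an M-process. The main result of that Note, its Theorem 2.3, gives a Gaussian limit for this process when all its members estimate the same value $\theta_0$. No proof is printed there, and the reader is pointed to the classical method and to empirical process theory. We have not been able to consult the later article [2].

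The known arguments for such results begin by linearizing (1). The remainder involves the unknown estimation error, so a second stage is needed to solve for that error. This has been done in several ways.

- Cramér [3] divides by a random coefficient; see also van der Vaart [9, Theorem 5.41]. For a class, one must invert all these coefficients simultaneously and then pass to the limit in a product of two random processes.
- Portier [8, Theorem 2], following [9, Theorem 5.21], first proves a uniform $\sqrt n$-rate and then substitutes it into the remainder. This is the closest written proof for a class that we know. It allows non-smooth functions, but requires a Donsker condition on a whole neighborhood of $\theta_0$. García Meixide [4] recently isolated the same rate step in a machine-checked proof for a single function.
- Kuchibhotla [6] obtains deterministic bounds on the error from Banach's fixed point theorem.

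Our aim is to dispense with the second stage. Taylor's formula says that the M-process differs from a rescaled empirical process by a small *relative* error. In a suitable metric, which defines the same topology as the norm, a small relative error is already a small distance. Since weak convergence depends only on the topology, the theorem follows.

The expansion is Cramér's, and remainders measured against one plus the normalized error go back to Huber [5]. The inequality in Lemma 2.1 is a form of the elementary norm inequality of Massera and Schäffer [7]. Our contribution is to use it in place of the second stage.

One point of the statement needs care. In [1] the space in which convergence takes place is not named, and the mean slopes $P\,\partial_\theta\psi(\cdot,\theta_0)$ are only required to be non-zero. With these hypotheses we prove convergence of the finite-dimensional distributions, and convergence in the supremum norm on every subclass where the slopes stay away from zero. If the slope condition is read uniformly, as in [8], that subclass may be $\mathcal F$ itself. If it is read pointwise, convergence in the supremum norm on $\mathcal F$ can fail (Proposition 2.3).

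## 2. Results

Dots denote derivatives in $\theta$. Put $\psi_0=\psi(\cdot,\theta_0)$, $\dot\psi_0=\dot\psi(\cdot,\theta_0)$ and $d_\psi=P\dot\psi_0$, and define

$$Y_n(\psi)=\sqrt n\,(\hat\theta_{n,\psi}-\theta_0),\qquad Z_n(\psi)=-\sqrt n\,\mathbb P_n\psi_0/d_\psi .$$

The space $\ell^\infty(\mathcal H)$ of bounded real functions on a set $\mathcal H$ carries the supremum norm. Probabilities and expectations are outer ones where necessary. Thus $V_n\xrightarrow{\mathcal D}V$ means that $V$ is Borel measurable and $E^*f(V_n)\to Ef(V)$ for every bounded continuous $f$. Two metrics with the same topology therefore give the same weak convergence.

We use two basic facts about maps into a metric space $(D,\rho)$ [9, Theorems 18.11 and 18.10(iv)].

- **(C)** If $V_n\xrightarrow{\mathcal D}V$ and $L$ is a continuous map into another metric space, then $L(V_n)\xrightarrow{\mathcal D}L(V)$.
- **(S)** If $V_n\xrightarrow{\mathcal D}V$ and $\rho(U_n,V_n)\xrightarrow{P}0$, then $U_n\xrightarrow{\mathcal D}V$.

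### 2.1. A change of metric

**Lemma 2.1.** *On a normed space, set $Ty=y/(1+\|y\|)$ and $\rho(y,z)=\|Ty-Tz\|$. Then $\rho$ is a metric that defines the norm topology, and*

$$\rho(y,z)\le \frac{2\|y-z\|}{1+\|y\|}. \tag{2}$$

**Proof.** The map $T$ is a homeomorphism onto the open unit ball, with inverse $u\mapsto u/(1-\|u\|)$. For (2), take norms in the identity

$$(1+\|y\|)(Ty-Tz)=y-z+(\|z\|-\|y\|)\,Tz. \qquad\square$$

### 2.2. Weak convergence

The assumptions are those of [1], with the same labels.

**Hypotheses.**

- **(A1)** $P\psi_0=0$ and $P\psi_0^2<\infty$ for every $\psi\in\mathcal F$.
- **(A2)** Every $\psi(x,\cdot)$ is of class $C^2$, and:
  - (i) every $d_\psi$ is finite and non-zero;
  - (ii) there are an interval $[\theta_0-r,\theta_0+r]\subseteq\Theta$, $r>0$, and a $P$-integrable $G$ such that $|\ddot\psi(\cdot,\theta)|\le G$ for all $\psi\in\mathcal F$ and all $\theta$ in this interval.
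- **(A3)** $\delta_n:=\sup_{\psi\in\mathcal F}|\hat\theta_{n,\psi}-\theta_0|\xrightarrow{P}0$.
- **(B1)** $\mathcal F_{\theta_0}=\{\psi_0;\ \psi\in\mathcal F\}$ is $P$-Donsker. That is, $\sqrt n(\mathbb P_n-P)\xrightarrow{\mathcal D}\mathbb B$ in $\ell^\infty(\mathcal F_{\theta_0})$, where $\mathbb B$ is a tight centered Gaussian process with covariance $P(fg)-Pf\,Pg$.
- **(B2)** $\{\dot\psi_0;\ \psi\in\mathcal F\}$ is $P$-Glivenko–Cantelli, so that $\gamma_n:=\sup_{\psi\in\mathcal F}|\mathbb P_n\dot\psi_0-d_\psi|\xrightarrow{P}0$.

By (A3), the path of $Y_n$ is bounded with probability tending to one. When regarding $Y_n$ as an element of $\ell^\infty(\mathcal H)$, we replace an unbounded path by $0$.

**Theorem 2.2.** *Assume* (A1)–(A3), (B1) *and* (B2). *Let $\mathcal H\subseteq\mathcal F$ satisfy $c:=\inf_{\psi\in\mathcal H}|d_\psi|>0$. Then*

$$\{\sqrt n(\hat\theta_{n,\psi}-\theta_0);\ \psi\in\mathcal H\}\xrightarrow{\mathcal D}\{\mathbb G_P(\psi);\ \psi\in\mathcal H\}\quad\text{in }\ell^\infty(\mathcal H), \tag{3}$$

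*where $\mathbb G_P(\psi)=-\mathbb B(\psi_0)/d_\psi$. The limit is tight, centered and Gaussian, with covariance*

$$E\,\mathbb G_P(\psi)\mathbb G_P(\chi)=\frac{P(\psi_0\chi_0)}{P\dot\psi_0\;P\dot\chi_0}. \tag{4}$$

*In particular, all finite-dimensional distributions over $\mathcal F$ converge, and* (3) *holds with $\mathcal H=\mathcal F$ whenever $\inf_{\mathcal F}|d_\psi|>0$.*

**Proof.** By (B2), (A3) and the law of large numbers, $\varepsilon_n:=\gamma_n+\delta_n\mathbb P_nG\xrightarrow{P}0$. With probability tending to one, $\delta_n\le r$ and $\varepsilon_n<\infty$. On that event, let $h=\hat\theta_{n,\psi}-\theta_0$. Taylor's formula in (1) gives, for some intermediate point $\tilde\theta$,

$$0=\mathbb P_n\psi_0+h\,\mathbb P_n\dot\psi_0+\tfrac12h^2\,\mathbb P_n\ddot\psi(\cdot,\tilde\theta),
\qquad\text{so}\qquad |d_\psi h+\mathbb P_n\psi_0|\le\varepsilon_n|h|.$$

Multiplying by $\sqrt n/|d_\psi|$ and taking the supremum over $\mathcal H$, we get $\|Y_n-Z_n\|\le\varepsilon_n\|Y_n\|/c$. By (2), on the same event,

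$$\rho(Y_n,Z_n)\le 2\varepsilon_n/c\xrightarrow{P}0. \tag{5}$$

By (A1), $Z_n$ is the image of $\sqrt n(\mathbb P_n-P)$ under the linear map $z\mapsto(-z(\psi_0)/d_\psi)_{\psi\in\mathcal H}$, whose norm is at most $1/c$. So (B1) and (C) give $Z_n\xrightarrow{\mathcal D}\mathbb G_P$, and this limit is tight, centered and Gaussian with covariance (4). Applying (S) with the metric $\rho$ gives (3). $\square$

### 2.3. Comments on the hypotheses

The condition $c>0$ cannot be omitted from Theorem 2.2, even if the proposed limit has constant paths.

**Proposition 2.3.** *There is a countable class $\mathcal F$ satisfying* (A1)–(A3), (B1) *and* (B2) *for which $Y_n$ does not converge weakly in $\ell^\infty(\mathcal F)$.*

**Proof.** Take $P=\mathcal N(0,1)$, $\Theta=\mathbb R$, $\theta_0=0$ and

$$\psi_t(x,\theta)=t(\theta-x)+\theta^3,\qquad t\in\{1,\tfrac12,\tfrac13,\ldots\}.$$

Since $\psi_t(x,0)=-tx$, (A1) holds. The empirical process is $t\mapsto-t\sqrt n\,\bar X_n$, where $\bar X_n$ is the sample mean. It has the same tight Gaussian law for all $n$, which gives (B1). Next, $\dot\psi_t(x,0)=t$ and $\ddot\psi_t(x,\theta)=6\theta$, which give (B2) and (A2).

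Equation (1) reads $\theta+\theta^3/t=\bar X_n$. Its unique root satisfies

$$|\hat\theta_{n,t}|\le|\bar X_n|\qquad\text{and}\qquad|\hat\theta_{n,t}|^3\le t\,|\bar X_n|.$$

The first bound gives (A3). The second gives $\inf_t|Y_n(\psi_t)|=0$ for every $n$.

The covariance (4) is identically $1$. By finite-dimensional convergence, all coordinates of a weak limit in $\ell^\infty(\mathcal F)$ would almost surely equal one standard normal variable $\xi$. Applying (C) to the continuous functional $y\mapsto\inf_t|y(\psi_t)|$ would give $|\xi|=0$ almost surely, a contradiction. $\square$

The proof of (5) uses no stochastic bound on $Y_n$ or $Z_n$. It needs (B1) only to know that $Z_n$ has bounded paths. We therefore also obtain a converse.

**Corollary 2.4.** *Assume* (A1)–(A3) *and* (B2). *Suppose that $0<\inf_{\mathcal F}|d_\psi|\le\sup_{\mathcal F}|d_\psi|<\infty$, and that $\sup_{\mathcal F}|\psi_0(x)|<\infty$ for every $x$. Then $Y_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit if and only if* (B1) *holds.*

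**Proof.** Sufficiency is Theorem 2.2. Conversely, $Z_n$ has bounded paths, so (5) holds, and by (S) a tight weak limit of $Y_n$ is also one of $Z_n$. For each $f\in\mathcal F_{\theta_0}$ choose $\psi^f\in\mathcal F$ with $\psi^f_0=f$. The bounded linear map $z\mapsto(-d_{\psi^f}z(\psi^f))_f$ sends $Z_n$ to $\sqrt n(\mathbb P_n-P)$, which thus has a tight weak limit by (C). The multivariate central limit theorem identifies this limit as $\mathbb B$. $\square$

**Remark.** By (2) and (S), two sequences in any normed space have the same weak limits as soon as $\|Y_n-Z_n\|=o_P(1+\|Y_n\|)$. The proofs of [9, Theorem 5.21] and [8, Theorem 2] reach this relation before they establish the rate. Their conclusions about convergence in law can therefore be drawn at that point as well.

### 2.4. Example

We check that the condition $c>0$ costs nothing in the location model of [1]. Let $\Theta=\mathbb R$, let $P$ be symmetric about $\theta_0$, and let $I\subset(0,\infty)$ be compact. Let $g$ be odd, non-decreasing and of class $C^2$, with $g'$ compactly supported. The smoothed Huber function used in [1] is of this kind. Put

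$$\psi_t(x,\theta)=g\Big(\frac{x-\theta}{t}\Big),\qquad d_t=-\frac1t\int g'\Big(\frac{x-\theta_0}{t}\Big)\,\mathrm dP(x),\qquad t\in I,$$

and assume only that $d_t\ne0$ for each $t$, which is (A2)(i). By dominated convergence $d_t$ is continuous in $t$. Compactness then gives $d_t\le-c<0$ on $I$.

Symmetry and the boundedness of $g$ give (A1). Hypothesis (A2)(ii) holds with the constant $G=\sup|g''|/(\min I)^2$.

With $u=(x-\theta_0)/t$, the $t$-derivatives of $\psi_t(x,\theta_0)$ and $\dot\psi_t(x,\theta_0)$ are $-ug'(u)/t$ and $(g'(u)+ug''(u))/t^2$. Both are bounded uniformly in $x$ and $t\ge\min I$. A bounded class that is uniformly Lipschitz in a bounded real parameter is Donsker and Glivenko–Cantelli [9, Example 19.7], so (B1) and (B2) hold.

Finally, fix $a$ with $0<a\le c/G$. By Taylor's formula, uniformly in $t$,

$$\big|\mathbb P_n\psi_t(\cdot,\theta_0\pm a)\mp a\,d_t\big|\le \tfrac12ac+o_P(1).$$

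With probability tending to one, all the non-increasing functions $\theta\mapsto\mathbb P_n\psi_t(\cdot,\theta)$ are therefore positive at $\theta_0-a$ and negative at $\theta_0+a$. Their zeros lie between these points, which proves (A3).

Theorem 2.2 thus applies to the whole class. For any choice of roots, $\{\sqrt n(\hat\theta_{n,t}-\theta_0);\ t\in I\}$ converges weakly in $\ell^\infty(I)$ to the centered Gaussian process with covariance (4).
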